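# The Exact Exponential Cost of Negative Eigenvalues in Non-Convex QCQP Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic function with $r$ negative eigenvalues is usually minimized over a convex set by solving many convex subproblems. We determine how fast their number must grow with $r$. For every relative accuracy $\varepsilon\in(0,1)$, the optimal number is $\varepsilon^{-r/2}$, up to factors subexponential in $r$ and polynomial in the dimension and the logarithm of the aspect ratio of the feasible set. The upper bound comes from a centerpoint theorem for non-convex quadratic functions. We also give a randomized algorithm whose total running time has base $(1+o(1))\varepsilon^{-1/2}$ as $\varepsilon\to0$. It branches on cylinders, each with its own D.C. decomposition.

## 1 Introduction

We study the problem
$$
({\rm QCQP})\qquad \min\ \phi(x)=x^TQx+q^Tx\quad{\rm s.t.}\quad x\in\mathcal X,
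$$
where the symmetric matrix $Q\in\mathbb R^{n\times n}$ has $r\ge1$ negative eigenvalues and $\mathcal X$ is a compact convex set with an interior point. The main example is a set defined by linear and convex quadratic inequalities. After translating and scaling, we assume that $B\subseteq\mathcal X\subseteq\kappa B$, where $B$ is the Euclidean unit ball and $\kappa$ is known.

Let $x^*$ be a minimizer, $\phi^*=\phi(x^*)$ and $\Delta=\max_{\mathcal X}\phi-\phi^*$. Following Vavasis [3], we call $x\in\mathcal X$ an *$\varepsilon$-approximate solution* if $\phi(x)\le\phi^*+\varepsilon\Delta$.

The problem is NP-hard already for $r=1$ [2], but it can be approximated efficiently when $r$ is fixed. For polytopes, Vavasis [3] solves $O(\lceil n(n+1)/\sqrt\varepsilon\,\rceil^r)$ convex problems. Del Pia [5] recently obtained polynomial time for fixed $r$ in the Turing model, allowing a fixed number of integer variables.

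Branch-and-bound methods start from the spectral decomposition $Q=Q_+-C^TC$ and subdivide a region containing $C\mathcal X\subset\mathbb R^r$. The bound of Luo et al. [4] has order $\prod_i\lceil w_i\sqrt{r/(4\varepsilon\Delta)}\,\rceil$, where the $w_i$ are the coordinate widths of $C\mathcal X$. Zhang, Gao, Liu and Huang [1] combine simplicial bisection with outer approximation, at the price of one convex subproblem per iteration. They close by noting that the cost rises rapidly with $r$, and by asking for other outer approximation and branching techniques. All of these bounds have $r$, $n$ or the widths $w_i$ in the base of the exponential. This leaves open how much each negative eigenvalue really costs.

For concave $\phi$ the answer follows from classical facts. The set $C\mathcal X$ then lies in a ball of radius $\sqrt\Delta$, so Rogers' covering theorem [6] gives $\varepsilon^{-r/2}{\rm poly}(r)$ subproblems. For indefinite $\phi$ this argument fails, because the convex and concave parts can cancel. For example, $\phi=-x_1x_2$ on $[-1,1]\times[-t,t]$ has $\Delta=2t$, while $C\mathcal X$ has radius $(t+1)/2$.

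We show that the positive eigenvalues nevertheless have no effect on the exponential rate.

1. For every $\varepsilon\in(0,1)$, a deterministic outer approximation algorithm needs only
$$O\big(n^3\log^2(2n\kappa/\varepsilon)\big)\,(4r/\varepsilon)^{\sqrt r+1}\;\varepsilon^{-r/2}$$
convex subproblems (Theorem 2). Every algorithm that accesses $\mathcal X$ only through convex subproblems needs at least $\varepsilon^{-(r-1)/2}-1$ of them (Theorem 4).
2. The first result does not count the work between subproblems. For every $\gamma\in(0,1]$, a randomized algorithm has total running time
$$\Big[(2/\gamma)^{cr}+\big((1+\gamma)/\varepsilon\big)^{r/2}\Big]\,{\rm poly}\big(n,\log\tfrac{2\kappa}{\varepsilon\gamma}\big),$$
where $c$ is an absolute constant (Theorem 3).

Several ideas come from earlier work. Centerpoints are due to Rado [7], and their use in cutting-plane methods is developed in [8]. Trading entropy for variance, as in Lemmas 1 and 3, is related to deterministic annealing [9] and to Eldan's measure decompositions [10]. Here the variance is measured by an indefinite form. Lemma 2 is modelled on Milman's $M$-position and Pisier's $K$-convexity argument [11]. The choice among D.C. decompositions is studied in [12]. The lower bound is the standard spherical cap argument for norm maximization [13], so the contribution lies in the two upper bounds.

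Section 2 proves the geometric results. Section 3 presents the algorithms, their complexity and the lower bound. Section 4 concludes.

## 2 Relaxation

We first fix notation. For a symmetric matrix $A$, write $A[x]=x^TAx$ and let $A_+$ be its positive part. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the nuclear norm by $\|\cdot\|_*$. For $H\succeq0$, the $H$-diameter of a set is its diameter in the seminorm $H[x]^{1/2}$. The letter $c$ denotes absolute constants that may change from line to line. We often use the identity
$$Q[x-y]=2\phi(x)+2\phi(y)-4\phi\big(\tfrac{x+y}2\big).\tag{1}$$

A *convex subproblem* asks for a minimizer over $\mathcal X$ of a given closed convex function. Projection onto $\mathcal X$ is such a subproblem, and it provides a separation oracle.

*Running time* counts separation oracle calls and operations on real numbers, including elementary functions and random sampling. As in [3], spectral decompositions have polynomial cost. The ellipsoid method minimizes a convex function over a convex body in time polynomial in the dimension and in the logarithms of the aspect ratio and the inverse relative accuracy [14].

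### 2.1 Deep cuts

In this subsection $\phi$ may have a constant term. For a finite set $S\subset\mathbb R^n$ and nonzero weights $h\in[0,1]^S$, put
$$|h|=\sum_{x\in S}h_x,\qquad z_h=\frac1{|h|}\sum_{x\in S}h_x\,x,\qquad b=\frac r2+\sqrt r .$$

If $\phi\le0$ on $S$, then $\phi$ may still be positive at the mean of $S$. The first lemma bounds how much mass must be given up to reduce this excess.

**Lemma 1.** *Suppose that $\phi\le0$ on $S$ and that the mean $\bar z$ of $S$ satisfies $\phi(\bar z)\ge v>0$. Then some $h\in[0,1]^S$ satisfies $\phi(z_h)=v$ and*
$$|h|\ge\tfrac25\,(4r)^{-\sqrt r}\big(v/\phi(\bar z)\big)^{b}\,|S|.$$

*Proof.* Put $m=\sqrt r$ and $\alpha=1+1/m$, and define
$$U(h)=\sum_x\big(h_x-h_x^\alpha/\alpha\big),\qquad W(h)=|h|\,\phi(z_h),\qquad F=U^{1+b}W^{-b}.$$
On the set $\{h\ne0:\phi(z_h)\ge v\}$ we have $0<F(h)\le|h|v^{-b}$. Hence $F$ attains its maximum there, at some $h$.

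The constant weights $(4r)^{-m}$ belong to this set. Comparing with them gives
$$|h|v^{-b}\ge F(h)\ge|S|\,(4r)^{-m}\big(1-\tfrac1{4r}\big)^{1+b}\phi(\bar z)^{-b}.$$
Since $1+b\le5r/2$, we have $(1-\frac1{4r})^{1+b}\ge(3/4)^{5/2}>2/5$. It remains to prove that $\phi(z_h)=v$.

Suppose that $\phi(z)>v$, where $z=z_h$. The function $(U,W)\mapsto U^{1+b}W^{-b}$ is convex, so it dominates its tangent plane. Therefore $h$ is a local maximizer on $[0,1]^S$ of
$$\tau U-W,\qquad\text{where }\ \tau=\frac{(1+b)W(h)}{b\,U(h)}>0.\tag{2}$$
For a small perturbation $e\in\mathbb R^S$, expanding $\phi$ at $z$ gives
$$W(h+e)=W(h)+\sum_xe_xg_x+\frac{Q\big[\sum_xe_x(x-z)\big]}{|h|+\sum_xe_x},$$
where
$$g_x=\phi(z)+\nabla\phi(z)^T(x-z)=\phi(x)-Q[x-z]\le-Q[x-z].\tag{3}$$

Put $\nu_x=h_x/|h|$, $t_x=1-h_x^{1/m}$ and $I=\{x:0<h_x<1\}$. The first-order conditions for (2) say that $g_x\le\tau t_x$ whenever $h_x>0$, with equality on $I$. The second-order condition says that
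$$-Q\Big[\sum_{x\in I}e_x(x-z)\Big]\le\frac\tau{2m}\sum_{x\in I}\frac{e_x^2}{\omega_x}\quad\text{for all }e\in\mathbb R^I,\qquad \omega_x=\frac{\nu_x}{1-t_x}.$$

Let $Z$ be the matrix with columns $\sqrt{\omega_x}(x-z)$, $x\in I$. Every eigenvalue of $-Z^TQZ$ is then at most $\tau/(2m)$, and at most $r$ of them are positive. Its trace is therefore at most $r\tau/(2m)$. By (3), the trace is at least $\tau\sum_{x\in I}\omega_xt_x$.

Outside $I$, either $\nu_x=0$ or $t_x=0$. With $\bar t=\sum_x\nu_xt_x<1$, Jensen's inequality gives
$$\frac{\bar t}{1-\bar t}\le\sum_{x\in I}\frac{\nu_xt_x}{1-t_x}\le\frac r{2m}.$$

On the other hand, $W(h)/|h|=\sum_x\nu_xg_x\le\tau\bar t$ and $U(h)/|h|=(1/m+\bar t)/\alpha$. Substituting into the definition of $\tau$ yields $b/(1+b)\le\alpha\bar t/(1/m+\bar t)$. This rearranges to
$$b\le\alpha m\,\frac{\bar t}{1-\bar t}\le\frac{\alpha r}2=\frac r2+\frac{\sqrt r}2,$$
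which contradicts the definition of $b$. ∎

For $0<p<1$, define the polytope
$$K_p(S)=\bigcap\big\{{\rm conv}\,S':\ S'\subseteq S,\ |S'|>(1-p)|S|\big\}.$$
A half-space that meets $K_p(S)$ contains at least $p|S|$ points of $S$. Rado's theorem states that $K_p(S)\neq\emptyset$ for $p\le1/(n+1)$. Thus a convex function that is at most $\theta$ on $S$ is also at most $\theta$ at some deep point. The next theorem is the counterpart for non-convex quadratic functions.

**Theorem 1.** *Let $0<\varepsilon<1$, let $S$ be finite and nonempty with $\phi\le\theta$ on $S$, and let*
$$p=p(\varepsilon)=\frac{\varepsilon^{r/2}}{192\,n(n+1)}\Big(\frac\varepsilon{4r}\Big)^{\sqrt r+1}.$$
*Then $K=K_p(S)$ is nonempty, and*
$$\min_K\phi\le(1-\varepsilon)\theta+\varepsilon\max_K\phi .$$

*Proof.* We first show that
$$|E\cap S|\le(n+1)p|S|\quad\text{for every convex set }E\text{ disjoint from }K.\tag{4}$$
By Helly's theorem, $E$ misses the intersection of at most $n+1$ of the sets ${\rm conv}\,S'$. Each such $S'$ omits fewer than $p|S|$ points, which proves (4). Taking $E=\mathbb R^n$ shows that $K\ne\emptyset$.

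Next we discard outliers. Let $v_0,\dots,v_k$ be the vertices of a simplex of largest volume in $K$, where $k=\dim K$. Its barycentric coordinates $\beta_1,\dots,\beta_k$, extended affinely to $\mathbb R^n$, satisfy $|\beta_i|\le1$ on $K$. These inequalities and the $n-k$ equations of the affine hull of $K$ give $2n$ closed half-spaces containing $K$. Let $S_1$ be the set of points of $S$ that lie in all of them. By (4) and the formula $x=v_0+\sum_i\beta_i(x)(v_i-v_0)$,
$$|S_1|\ge|S|/2,\qquad S_1\subseteq K+n(K-K).$$

Put $p_1=\varepsilon^b(4r)^{-\sqrt r}/16$ and $\zeta=n(n+1)p/p_1=\varepsilon/(48r)$. Let $h\in[0,1]^{S_1}$ satisfy $|h|\ge p_1|S|$. A linear function $\ell$ exceeds $\max_K\ell$ at no more than $(n+1)p|S|$ points of $S_1$, and there by at most $n\max_{K-K}\ell$. Hence
$$\ell(z_h)\le\max_K\ell+\zeta\max_{K-K}\ell .$$
As $\ell$ is arbitrary, $z_h=x+\zeta(y-y')$ for some $x,y,y'\in K$.

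Now suppose that the theorem fails. After subtracting $\theta$ from $\phi$ and scaling, we have $\phi\le0$ on $S$ and $\varepsilon<\phi\le1$ on $K$. Every quadratic $f$ on $[0,1]$ satisfies $f'(0)=-3f(0)+4f(\frac12)-f(1)$. Hence $|\nabla\phi(x)^T(y-x)|\le4$, and likewise for $y'$. Also $|Q[y-y']|\le4$ by (1). It follows that $|\phi(z_h)-\phi(x)|\le12\zeta$. Therefore, for every such $h$,
$$v:=\varepsilon\big(1-\tfrac1{4r}\big)<\phi(z_h)\le1+\tfrac1{4r}.\tag{5}$$

In particular, (5) holds for the mean of $S_1$. Lemma 1, applied to $S_1$, now gives $h$ with $\phi(z_h)=v$ and
$$|h|\ge\tfrac15(4r)^{-\sqrt r}\varepsilon^b\big(1-\tfrac1{2r}\big)^b|S|\ge p_1|S|,$$
because $(1-\frac1{2r})^b\ge2^{-3/2}$. This contradicts (5). ∎

### 2.2 Convex majorants

Call $C\in\mathbb R^{r\times n}$ *admissible* if $P_C=Q+C^TC\succeq0$. Put $H_C=P_C+C^TC$, so that $-H_C\preceq Q\preceq H_C$. For admissible $C$ and $\lambda\in\mathbb R^r$, the problem
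$${\rm CP}_\lambda(C):\qquad\min_{x\in\mathcal X}\ \phi(x)+\|Cx-\lambda\|^2$$
is convex. For the spectral choice of $C$ it is the subproblem of [1], up to a constant. If $x_\lambda\in\mathcal X$ solves it with additive error $\sigma$, then
$$\phi(x_\lambda)+\|Cx_\lambda-\lambda\|^2\le\phi^*+\|Cx^*-\lambda\|^2+\sigma.\tag{6}$$

We therefore want to cover the possible positions of $x^*$ by few cylinders $\{x:\|Cx-\lambda\|\le\rho\}$. Throughout this subsection we assume that $\Delta\le1$ and $\|Q\|\le1$. By (1) and polarization,
$$|Q[x]|\le4,\qquad|x^TQy|\le8\qquad(x,y\in\mathcal X-\mathcal X).\tag{7}$$

With $C$ fixed, halving a diameter may take $2^r$ pieces. At large scales, changing $C$ makes it much cheaper.

**Lemma 2.** *Let $C$ be admissible and $R\ge8$. In time $2^r{\rm poly}(n,\log(2\kappa+\|H_C\|))$ one can compute an admissible $C'$ with $\|C'\|^2\le2R^{1/3}\|H_C\|$ and the following property. Every subset of $\mathcal X$ of $H_C$-diameter at most $R$ is a union of at most $\exp(crR^{-1/3})$ sets of $H_{C'}$-diameter at most $R/2$.*

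*Proof.* Write $P=P_C$, $H=H_C$ and $L=\{x\in\mathcal X-\mathcal X:H[x]\le R^2\}$. The set $L$ is compact, convex and symmetric. Let $\xi$ be uniform on $\{\pm1\}^r$, and let $g$ be a standard Gaussian vector in $\mathbb R^r$. For $T\in\mathbb R^{r\times n}$ with $\|T\|\le1$, define the convex function
$$J(T)=\mathbb E\max_{x\in L}\ \xi^T(C-TP^{1/2})x .$$
We claim that
$$\min_TJ(T)\le\sqrt{5\pi r/2}\;R^{1/3}.\tag{8}$$

By the minimax theorem, it suffices to bound $\min_T{\rm tr}\big((C-TP^{1/2})\,\mathbb E[x(\xi)\xi^T]\big)$ for each map $\xi\mapsto x(\xi)\in L$. Replacing the map by its odd part, we may assume that it is odd. Put
$$y=x({\rm sign}\,g),\qquad A=\mathbb E[yg^T]=\sqrt{2/\pi}\;\mathbb E[x(\xi)\xi^T],\qquad M=-A^TQA .$$

Let $\Pi$ be the orthogonal projector onto the range of $M_+$. The function $\bar y=\mathbb E[y\mid\Pi g]$ is odd and takes values in $L$. Its Hermite expansion is $\bar y=\sum_{j\text{ odd}}\bar y_j$, with $\bar y_1=A\Pi g$.

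For $0<s<1$, the Ornstein–Uhlenbeck transform $\sum_js^j\bar y_j$ is an average of values of $\bar y$, so it also lies in $L$. Using (7), the orthogonality of the $\bar y_j$ and $Q\preceq H$, we obtain
$$-4\le\sum_js^{2j}\,\mathbb E\,Q[\bar y_j]\le-s^2\,{\rm tr}M_++s^6\,\mathbb E\,H[\bar y]\le-s^2\,{\rm tr}M_++s^6R^2 .$$
The choice $s=R^{-1/3}$ gives ${\rm tr}M_+\le5R^{2/3}$.

Since $(CA)^T(CA)\preceq A^TPA+M_+$, the singular values of $CA$ are at most those of the matrix obtained by stacking $P^{1/2}A$ and $M_+^{1/2}$. Thus $\|CA\|_*\le\|P^{1/2}A\|_*+{\rm tr}M_+^{1/2}$, and
$$\min_T{\rm tr}\big((C-TP^{1/2})A\big)={\rm tr}(CA)-\|P^{1/2}A\|_*\le\sqrt{r\,{\rm tr}M_+}\le\sqrt{5r}\,R^{1/3}.$$
This proves (8).

Evaluating $J$ amounts to $2^r$ convex programs over $\mathcal X\times\mathcal X$. Since $\sqrt{5\pi/2}<3$, the ellipsoid method finds $T$ with $J(T)\le3\sqrt rR^{1/3}$ in the stated time. Set
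$$D=TP^{1/2},\qquad\eta=R^{-1/3},\qquad C'=\eta^{-1/2}\big(C-(1-\eta)D\big).$$
The bound on $\|C'\|$ follows from $\|Cx\|^2+\|Dx\|^2\le H[x]$. By convexity of the squared norm,
$$\|Cx\|^2\le\|C'x\|^2+(1-\eta)\|Dx\|^2\le\|C'x\|^2+P[x],$$
so $C'$ is admissible.

Let $w(E)=\mathbb E\sup_{u\in E}g^Tu$ denote Gaussian width. Clip the coordinates of $g$ to $[-t,t]$, where $t=R^{1/3}$. The clipped vector is a conditional mean of $t\xi$ under a suitable coupling. Each coordinate of the remainder is at most $g_i^2/(4t)$ in absolute value. Since $\|(C-D)x\|\le\sqrt2R$ on $L$,
$$w\big((C-D)L\big)\le tJ(T)+\sqrt2R\,\frac{\sqrt{3r}}{4t}\le4\sqrt r\,R^{2/3}.$$
Together with $w(DL)\le\sqrt rR$, this gives $w(C'L)\le5\sqrt r\,R^{5/6}$.

Sudakov's inequality [11] states that a bounded set $E\subset\mathbb R^r$ is covered by $\exp(c\,w(E)^2/\rho^2)$ balls of radius $\rho$. Hence $\exp(crR^{-1/3})$ balls of radius $R/8$ cover $C'L$. A subset of $\mathcal X$ of $H$-diameter at most $R$ lies in a translate of $L$, so it splits into this many parts on which $\|C'(x-x')\|\le R/4$. On each part, (7) gives $H_{C'}[x-x']\le4+R^2/8\le R^2/4$. ∎

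Lemma 2 alone leads to a bound of the form $(c/\varepsilon)^{r/2}$. To bring the constant down to $1+o(1)$, we let the decomposition vary from one cylinder to another.

**Lemma 3.** *Let $0<\gamma\le\frac12$, and let $H\succ0$ satisfy $-H\preceq Q\preceq H$. Let $Y\subset\mathcal X$ be a finite nonempty set of $H$-diameter at most $3\gamma^{-3}$ on which $\phi\le\phi^*+\gamma$. In time ${\rm poly}(|Y|,n,1/\gamma)$ one can cover $Y$ by cylinders $\{x:\|C_j(x-z_j)\|\le\rho_j\}$, with each $C_j$ admissible, so that*
$$\rho_j^2\ge\gamma/3,\qquad C_j^TC_j\preceq10\gamma^{-8}H,\qquad\sum_j\rho_j^r\le4\sqrt r\,e^{3\gamma r}(1+\ln|Y|).$$

*Proof.* It suffices to find one cylinder that satisfies the first two conditions and contains a fraction at least $\rho^r/(4\sqrt r\,e^{3\gamma r})$ of $Y$. We then remove the covered points and repeat. The successive fractions sum to at most $1+\ln|Y|$.

*(i) Choice of a measure.* For a positive probability vector $\nu$ on $Y$ with mean $z$, define
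$$V(\nu)=\phi(z)-\sum_x\nu_x\phi(x),\qquad \mathcal D(\nu)=\sum_x\nu_x\ln(|Y|\nu_x),\qquad a(\nu)=(1+2\gamma)e^{-2\mathcal D(\nu)/r}.$$
Since $z\in\mathcal X$, we have $-\gamma\le V\le1$. We start from the uniform vector and decrease the potential $V-a$. Throughout, $-3\le V-a\le-2\gamma$, and hence $a\ge\gamma$.

Let $Z$ have columns $\sqrt{\nu_x}(x-z)$, and let $\mu$ be the largest eigenvalue of $-Z^TQZ$. Suppose that $\mu>(1+\gamma)a/r$. Write a unit eigenvector as $(\sqrt{\nu_x}\,\ell_x)_x$. Then
$$\mu\,\ell_x=-\sum_y\nu_y\ell_y\,(x-z)^TQ(y-z).$$
Thus $\sum_x\nu_x\ell_x=0$ and $\sum_x\nu_x\ell_x^2=1$, and (7) gives $|\ell_x|\le8/\mu\le8r/\gamma$.

Put $t=\gamma^2/(8r)$ and $\nu^\pm_x=\nu_x(1\pm t\ell_x)$. These are positive probability vectors, since $|t\ell_x|\le\gamma$. The average of $V(\nu^\pm)$ equals $V(\nu)-t^2\mu$. For $|u|\le1$ we have
$$(1+u)\ln(1+u)+(1-u)\ln(1-u)\le u^2(1+u^2).$$
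So the average of $\mathcal D(\nu^\pm)$ is at most $\mathcal D(\nu)+t^2(1+\gamma^2)/2$. By convexity of the exponential, the average of $a(\nu^\pm)$ is at least $a-t^2(1+\gamma^2)a/r$.

Consequently, one of $\nu^\pm$ lowers the potential by at least $t^2(\gamma-\gamma^2)a/r\ge t^2\gamma^2/(2r)$. After $O(r^3\gamma^{-6})$ steps we reach a vector $\nu$ with $\mu\le(1+\gamma)a/r$.

*(ii) Choice of a decomposition.* For $G\succ0$, put
$$N(G)=G^{1/2}\big(-G^{-1/2}QG^{-1/2}\big)_+G^{1/2}.$$
This matrix is positive semidefinite, has rank at most $r$, and satisfies $Q+N(G)\succeq0$. If $-Q\preceq G$, then also $N(G)\preceq G$.

Let $\Sigma=ZZ^T$ be the covariance of $\nu$. The nonzero eigenvalues of $-\Sigma^{1/2}Q\Sigma^{1/2}$ are those of $-Z^TQZ$. Replace $\Sigma$ by $\Sigma'=\Sigma+(\gamma^2/(3\kappa r))^2I$. Since $\|Q\|\le1$ and $\|\Sigma\|\le\kappa^2$, each eigenvalue changes by at most $\gamma^2/r$. Hence $N_1=N(\Sigma'^{-1})$ satisfies
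$${\rm tr}(N_1\Sigma)\le{\rm tr}(N_1\Sigma')\le(1+\gamma)a+\gamma^2 .$$

The matrix $N_1$ may be very large compared with $H$, so we truncate it. With $\eta=\gamma^4/3$, define a positive definite form by
$$G[x]=\min_{x_1+x_2=x}\Big\{N_1[x_1]+\eta^2H[x_1]+(1+\eta^{-2})H[x_2]\Big\}.$$
For every splitting $x=x_1+x_2$,
$$-Q[x]\le N_1[x_1]+2\sqrt{H[x_1]H[x_2]}+H[x_2],$$
and therefore $-Q\preceq G$. Factor $N(G)=C^TC$ with $C\in\mathbb R^{r\times n}$. Then $C$ is admissible and $C^TC\preceq G\preceq10\gamma^{-8}H$. Since also $G\preceq N_1+\eta^2H$, the numbers $s_x=\|C(x-z)\|$ satisfy
$$\sum_x\nu_xs_x^2\le(1+\gamma)a+2\gamma^2\le\bar a:=(1+3\gamma)a.\tag{9}$$

*(iii) Choice of a radius.* Let $f(\rho)$ be the fraction of points of $Y$ with $s_x\le\rho$. Put $\rho_0=\sqrt{\gamma/3}$ and $A=\max_{\rho\ge\rho_0}f(\rho)/\rho^r$. This maximum is attained at $\rho_0$ or at some $s_x$, and $f(\rho)\le A(\rho_0^r+\rho^r)$ for all $\rho\ge0$. By Jensen's inequality and (9),
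$$
\begin{aligned}
e^{-\mathcal D(\nu)-r/2}&\le\frac1{|Y|}\sum_xe^{-rs_x^2/(2\bar a)}=\int_0^\infty f\big(\sqrt{2\bar au/r}\big)e^{-u}\,du\\
&\le A\Big(\rho_0^r+\Gamma\big(\tfrac r2+1\big)(2\bar a/r)^{r/2}\Big)\le4\sqrt r\,A\,(\bar a/e)^{r/2}.
\end{aligned}
$$
The last step uses $\rho_0^2\le\bar a/e$ and Stirling's formula. Finally,
$$\bar a^{r/2}e^{\mathcal D(\nu)}=\big((1+2\gamma)(1+3\gamma)\big)^{r/2}\le e^{3\gamma r}.$$
Hence $A\ge1/(4\sqrt r\,e^{3\gamma r})$, as required. ∎

## 3 Algorithm

Scale $\phi$ so that $\max\{\|Q\|,\|q\|\}=1$. On $\kappa B$ we then have $|\phi|\le2\kappa^2$ and $\|\nabla\phi\|\le3\kappa$. Moreover, $\phi(0)=0$ and $\max\{|\phi(x)|,|\phi(-x)|\}=|Q[x]|+|q^Tx|$. Since $B\subseteq\mathcal X$, it follows that $1\le\Delta\le4\kappa^2$.

### 3.1 Centerpoint outer approximation algorithm

The first algorithm keeps the grid points that could still reach a trial value $\theta$. Theorem 1 yields either a good feasible point or a cut that removes many of them.

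**Algorithm (COAA)**

**Step 0 (Initialization).** Set $\varepsilon'=\varepsilon(1-\frac1{2r})$, $p=p(\varepsilon')$, $\sigma=\varepsilon/(4r)$ and $t=\sigma/(6\kappa^2)$. Let $\mathcal G=\kappa B\cap(t/\sqrt n)\mathbb Z^n$. Set $\underline\theta=-3\kappa^2$, $\overline\theta=0$ and $\hat x=0$.

**Step 1 (Termination).** If $\overline\theta-\underline\theta\le\sigma$, output $\hat x$. Otherwise set $\theta=(\underline\theta+\overline\theta)/2$ and $S=\{x\in\mathcal G:\phi(x)\le\theta\}$.

**Step 2 (Lower bound).** If $S=\emptyset$, set $\underline\theta=\theta$ and go to Step 1.

**Step 3 (Upper bound).** Compute a minimizer $x^-$ and a maximizer $x^+$ of $\phi$ on $K_p(S)$, and project both onto $\mathcal X$. If both belong to $\mathcal X$, set $\hat x=x^-$ and $\overline\theta=\theta$, and go to Step 1.

**Step 4 (Cut).** Take $y\in\{x^-,x^+\}\setminus\mathcal X$, with projection $y'$. Delete from $S$ every $x$ with $(y-y')^T(x-y)\ge0$, and go to Step 2.

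The points $x^\pm$ can be found by enumerating the faces of the polytope $K_p(S)$. This requires no access to $\mathcal X$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, COAA returns an $\varepsilon$-approximate solution after at most*
$$c\,n^3\log^2(2n\kappa/\varepsilon)\,(4r/\varepsilon)^{\sqrt r+1}\,\varepsilon^{-r/2}$$
*convex subproblems.*

*Proof.* The ball $(1-t)x^*+tB$ lies in $\mathcal X$ and contains a grid point $x^\circ$. Since $\|x^\circ-x^*\|\le2t\kappa$, we have $\phi(x^\circ)\le\phi^*+\sigma$. The algorithm maintains the invariants
$$\underline\theta<\phi(x^\circ),\qquad\phi(\hat x)\le(1-\varepsilon')\overline\theta+\varepsilon'\max_{\mathcal X}\phi .$$
Both hold initially. The first is preserved because Step 4 never deletes a feasible point, and the second by Theorem 1. At termination $\overline\theta\le\phi^*+2\sigma$, so
$$\phi(\hat x)\le\phi^*+\varepsilon'\Delta+2\sigma\le\phi^*+\varepsilon\Delta .$$

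The half-space in Step 4 meets $K_p(S)$, so each cut removes a fraction at least $p$ of $S$. Each trial value therefore needs $O(p^{-1}\ln|\mathcal G|)$ projections, where $\ln|\mathcal G|=O(n\log(2n\kappa/\varepsilon))$. There are $O(\log(2n\kappa/\varepsilon))$ trial values. Since $p(\varepsilon')\ge2^{-5/2}p(\varepsilon)$, the bound follows. ∎

### 3.2 Cylindrical branching algorithm

The second algorithm uses only feasible points to build its cover, which keeps the auxiliary work small. Fix $0<\gamma\le\frac12$, and put
$$R_0=\gamma^{-3},\qquad\delta=\gamma^6/25,\qquad\varepsilon_1=\min\{\varepsilon(1+1/r)^{-2},\ \gamma^3/3\}.$$

**Algorithm (CBA)**

**Step 0 (Scaling).** For each power $\hat\Delta$ of $1+1/r$ in $[1,8\kappa^2]$, run Steps 1–5 on $\phi/\hat\Delta$. Abort a run if a step fails or if it exceeds the time bound proved below. Output the best feasible point found.

**Step 1 (Decomposition).** Start with the spectral $C$ and the least $R=2^jR_0\ge2\kappa$, $j\ge0$. While $R>R_0$, replace $C$ by the matrix $C'$ of Lemma 2 and halve $R$.

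**Step 2 (Coarse search).** Tile $\mathbb R^r$ by closed cubes centred at the points $\lambda\in(2\delta/\sqrt r)\mathbb Z^r$. Search outward from the cube at $0$, testing every cube that touches an accepted one. Use a test that accepts $\lambda$ if ${\rm dist}(\lambda,C\mathcal X)\le\delta$ and rejects it if this distance exceeds $2\delta$. For each accepted $\lambda$, solve ${\rm CP}_\lambda(C)$ with error $\delta^2$.

**Step 3 (Deletion).** Let $S$ consist of the solutions whose $\phi$-value is within $2\delta^2$ of the best one. Choose a maximal subset of $S$ with pairwise $H_C$-distances greater than $R_0$. Divide $S$ into groups according to the nearest chosen point.

**Step 4 (Branching).** Apply Lemma 3 to each group, with $H=H_C+(\delta/(2\kappa))^2I$.

**Step 5 (Fine search).** For each cylinder $(C_j,z_j,\rho_j)$, draw $\lceil2((1+2\gamma)\rho_j/\sqrt{\varepsilon_1})^r\rceil$ independent uniform points $\lambda$ from the ball of radius $(1+2\gamma)\rho_j$ about $C_jz_j$. Solve each ${\rm CP}_\lambda(C_j)$ with error $\varepsilon_1/r$.

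**Theorem 3.** *There is an absolute constant $c$ with the following property. For all $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$, an $\varepsilon$-approximate solution can be found with probability at least $3/4$ in time*
$$\Big[(2/\gamma)^{cr}+\Big(\frac{1+\gamma}\varepsilon\Big)^{r/2}\Big]\,{\rm poly}\Big(n,\log\frac{2\kappa}{\varepsilon\gamma}\Big).$$

*Proof.* We analyze CBA for $\gamma\le\frac12$ and rescale $\gamma$ at the end. Step 0 makes $O(r\log2\kappa)$ runs. In one of them, the scaled objective satisfies $(1+1/r)^{-1}\le\Delta\le1$ and $\|Q\|\le1$. We consider that run.

*Step 1.* Initially $\|H_C\|\le1$, so $\mathcal X$ has $H_C$-diameter at most $2\kappa$. There are $O(\log2\kappa)$ applications of Lemma 2, and $\log(2+\|H_C\|)$ stays $O(\log^22\kappa)$. The numbers $R^{-1/3}$ form a geometric sequence with sum $O(\gamma)$. For the final $C$, the set $\mathcal X$ is therefore a union of at most $e^{c\gamma r}$ sets of $H_C$-diameter at most $R_0$.

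*Step 2.* Since $C^TC\preceq H_C$, the image under $C$ of each of these sets has diameter at most $R_0$. A volume comparison bounds the number of accepted cubes by $e^{c\gamma r}(cR_0/\delta)^r\le(2/\gamma)^{cr}$. Each has fewer than $3^r$ neighbours.

The set $C\mathcal X$ is connected and contains $0$, so the search reaches every cube that meets it. In particular, it accepts some $\lambda$ with $\|Cx^*-\lambda\|\le\delta$. Let $s^*$ be the corresponding solution. By (6),
$$\phi(s^*)\le\phi^*+2\delta^2,\qquad\|Cs^*-\lambda\|^2\le2\delta^2 .$$
By (1), $Q[x^*-s^*]\le4\delta^2$. For the matrix $H$ of Step 4, we obtain
$$H[x^*-s^*]\le4\delta^2+2(1+\sqrt2)^2\delta^2+\delta^2\le17\delta^2.\tag{10}$$

*Steps 3 and 4.* We have $s^*\in S$, and $\phi\le\phi^*+4\delta^2\le\phi^*+\gamma$ on $S$. Each of the sets covering $\mathcal X$ contains at most one chosen point, so there are at most $e^{c\gamma r}$ groups. Each group has $H$-diameter at most $2R_0+\delta\le3\gamma^{-3}$. Hence Lemma 3 applies, and the cylinders of all groups together satisfy
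$$\sum_j\rho_j^r\le c\,r^{3/2}\log(2/\gamma)\,e^{c\gamma r}.\tag{11}$$
Up to the polynomial factor, Steps 1–4 take time $(2/\gamma)^{cr}$.

*Step 5.* Let cylinder $j$ contain $s^*$. By (10),
$$\|C_j(x^*-s^*)\|^2\le170\gamma^{-8}\delta^2\le\gamma^3/3\le\gamma^2\rho_j^2 .$$
Also $\sqrt{\varepsilon_1}\le\gamma\rho_j$. The sampling ball therefore contains the ball of radius $\sqrt{\varepsilon_1}$ about $C_jx^*$. With probability at least $1-e^{-2}>3/4$, some sample falls in this smaller ball. By (6), the resulting solution has error at most $(1+1/r)\varepsilon_1\le\varepsilon\Delta$.

By (11), the number of samples is at most $e^{c\gamma r}\big(\varepsilon^{-r/2}+(3/\gamma^3)^{r/2}\big)$ times a polynomial factor. Running CBA with $\gamma$ divided by a sufficiently large absolute constant gives the stated bound. ∎

**Remark 1.** With $\gamma=1$, the running time is $(c/\varepsilon)^{r/2}$ times a polynomial. For fixed $\varepsilon$, it is polynomial whenever $r=O(\log n)$. For small $\varepsilon$, the choice $\gamma=2\varepsilon^{1/(2c)}$ gives $\big((1+2\varepsilon^{1/(2c)})/\varepsilon\big)^{r/2}$ times a polynomial.

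**Remark 2.** Theorems 2 and 3 hold for every $r\le n$. They therefore apply to arbitrary non-convex quadratic objectives.

### 3.3 Optimality of the rate

**Theorem 4.** *Let $2\le r\le n$, $0<\varepsilon<1$ and $\kappa>(1-\varepsilon)^{-1/2}$. Suppose that a randomized algorithm accesses $\mathcal X$ only through at most $N$ convex subproblems. If it finds an $\varepsilon$-approximate solution with probability at least $1/2$ on every instance, then $N\ge\varepsilon^{-(r-1)/2}-1$. This holds even if $\mathcal X$ is known to be a polytope.*

*Proof.* Let $\phi(x)=-\sum_{i\le r}x_i^2$ and $(1-\varepsilon)^{-1/2}<a\le\kappa$. Fix a polytope $\mathcal X_0\supseteq B$ inside the open ball of radius $a\sqrt{1-\varepsilon}$. Let $u$ be a uniform unit vector in the first $r$ coordinates, and put $\mathcal X_u={\rm conv}(\mathcal X_0\cup\{au\})$. On $\mathcal X_u$ we have $\Delta=-\phi^*=a^2$, so no point of $\mathcal X_0$ is $\varepsilon$-approximate.

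A convex set $E$ disjoint from $\mathcal X_0$ is separated from it by a hyperplane $\{x:d^Tx=h\}$ with $\|d\|=1$ and $h\ge1$. It can meet $\mathcal X_u$ only if $d^Tu\ge1/a$. A spherical cap of angle $\vartheta\le\pi/2$ in $\mathbb R^r$ has measure at most $\frac12\sin^{r-1}\vartheta$. Hence
$$\Pr(E\cap\mathcal X_u\ne\emptyset)\le\tfrac12(1-a^{-2})^{(r-1)/2}.$$

Fix the random choices of the algorithm and run it on $\mathcal X_0$. For each queried function $f$, take $E=\{f<\min_{\mathcal X_0}f\}$. If the output $y$ lies outside $\mathcal X_0$, also take $E=\{y\}$. Let the oracle for $\mathcal X_u$ give the same answer as for $\mathcal X_0$ whenever that answer is correct.

If none of these sets meets $\mathcal X_u$, the two runs coincide and the algorithm fails on $\mathcal X_u$. Averaging over its random choices gives $(N+1)(1-a^{-2})^{(r-1)/2}\ge1$. Now let $a\downarrow(1-\varepsilon)^{-1/2}$. ∎

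Theorems 2 and 4 together give the exact rate.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Let $r\to\infty$, with $r\le n\le2^{o(r)}$, $\kappa>(1-\varepsilon)^{-1/2}$ and $\log\kappa\le2^{o(r)}$. Let $N_r$ be the least worst-case number of convex subproblems needed to find an $\varepsilon$-approximate solution, either deterministically or with probability at least $1/2$. Then*
$$\lim_{r\to\infty}N_r^{1/r}=\varepsilon^{-1/2}.$$

## 4 Conclusions

Asymptotically, each negative eigenvalue multiplies the number of convex subproblems by exactly $\varepsilon^{-1/2}$. This holds at every accuracy, and the rate is the same as in the concave case. Outer approximation at centerpoints attains it. Branching on cylinders with varying decompositions attains it in total running time, up to a factor $1+o(1)$ in the base as $\varepsilon\to0$.

The lower bound concerns algorithms that access the feasible set through convex subproblems, and the running times are in the real-number model. We have not shown that total running time $\varepsilon^{-r/2}2^{o(r)}{\rm poly}(n,\log\kappa)$ is possible for each fixed $\varepsilon$. An efficient way to find the deep points of Theorem 1 would be a natural route to that bound.
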